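\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\alice}{\mathfrak{A}}
\newcommand{\bob}{\mathfrak{B}}
\newcommand{\eve}{\mathfrak{E}}
\newcommand{\jam}{\mathfrak{J}}
\newcommand{\PA}{\mathfrak{P}_{\mathfrak{A}}}
\newcommand{\PJ}{\mathfrak{P}_{\mathfrak{J}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Semantically Secure Over-The-Air Averaging with a Friendly Jammer: The Trade-Off Between Accuracy and Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
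We determine how accurately an average can be computed over an additive white Gaussian noise (AWGN) channel with a friendly jammer when semantic security is required. We use the model of Frey, Bjelakovi\'c and Sta\'nczak: there is no shared key, power constraints hold for every transmitted sequence, and pre-processing is memoryless, though it may vary in time. Suppose that the number of transmitters is fixed, all gains are nonzero, and the receiver's channel is not a degraded version of the eavesdropper's. Then the least worst-case mean square error with $n$ channel uses and leakage $e^{-L}$ is $\exp(-\Theta(nL^{-2}\log^2\min\{L,n/L^2\}))$ for $\log n\le L\le\varepsilon\sqrt n$, where $\varepsilon>0$ is a constant. The error can be made to vanish if and only if $L=o(\sqrt n)$. This answers their question about semantic security and removes their assumption that the jammer is stronger at the receiver. For uncoded linear transmission, we show that this assumption is necessary and sufficient for vanishing error and leakage, and we find the trade-off with its exact constant.
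\end{abstract}

\section{Introduction}
A wireless receiver is often interested in a single statistic of the data held by many devices, such as the mean of sensor readings or of local model updates. In over-the-air (OTA) computation, the devices transmit at once and the superposition of their signals forms this statistic. The signals also superpose at every other antenna in range, so the computation is exposed to eavesdropping.

Frey, Bjelakovi\'c and Sta\'nczak~\cite{frey} counter this threat with a friendly jammer that is stronger at the legitimate receiver than at the eavesdropper. The jammer sends a random code word, which the receiver decodes and subtracts, and which acts as white noise at the eavesdropper. For averages over an AWGN channel, their main theorem bounds the receiver's mean square error (MSE) from above and the eavesdropper's from below. Both bounds tend to positive constants, and the eavesdropper still learns something about the average. They ask whether semantic security is attainable.

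We show that it is, together with vanishing MSE, and we determine its price in accuracy. Our jammer spends most of its energy on a mask in the few dimensions that carry data, and it describes this mask to the receiver with a wiretap code. The transmitters randomize their symbols so that the low-order moments do not depend on the data, and the mask hides the remaining moments. A converse shows that, for a fixed number of transmitters, no scheme in the model improves the resulting exponent of the worst-case MSE by more than a constant factor.

\subsection{Prior Work}
The closest work is~\cite{frey}. We know of no earlier semantic security guarantee with vanishing error for its model, and of no converse. Below we review related results and the known ideas on which our proofs draw.

\paragraph{Secure OTA computation}
Ma{\ss}ny and Wachter-Zeh~\cite{massny} replace the jammer with correlated artificial noise that cancels at the receiver, and Nordlund \emph{et al.}~\cite{nordlund} extend this to cooperating eavesdroppers. These works use randomness shared among the transmitters and measure security by MSE. Goldenbaum, Boche and Poor~\cite{goldenbaum} treat secure computation over the modulo-$2$ adder channel. Brune \emph{et al.}~\cite{brune} combine lattice coding with techniques from secure multi-party computation.

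\paragraph{Friendly jamming}
Cooperative jamming for message transmission is studied in~\cite{tekin}. He and Yener~\cite{he} obtain positive secure degrees of freedom on every fully connected, non-degraded Gaussian wiretap channel with a helper. The discrete signaling in the proof of Lemma~\ref{lem:link} follows their idea. Their block encoders are not admissible pre-processors in the model of~\cite{frey}, so we exchange the roles: the jammer encodes and a transmitter helps. Jamming that the receiver removes by means of a key appears, for example, in~\cite{sheik}.

\paragraph{Randomization over lattice cosets}
Linear codes for computation go back to~\cite{nazer}. Hiding a message by sending a random point of a lattice coset is developed in~\cite{ling,vatedka}, and~\cite{vatedka} analyzes secrecy through characteristic functions. The distribution we use is familiar from dithered quantization~\cite{gray}.

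\paragraph{Moments and band-limited functions}
Gaussian mixtures with matching moments are known to be close; see~\cite{wu}. Our converse combines a moment comparison with the band-limited majorant of the Gaussian density found by Carneiro, Littmann and Vaaler~\cite{clv}.

\subsection{Summary of the Main Contributions and Outline}
All results concern averages over AWGN channels with nonzero gains. All lower bounds on the receiver's error refer to the worst-case MSE.
\begin{enumerate}
\item We achieve semantic security with vanishing MSE whenever the receiver's channel is not a degraded version of the eavesdropper's. This condition is necessary. Encoding and decoding take polynomial time, given precomputed tables.
\item For a fixed number of transmitters, we prove a converse for all memoryless pre-processors and all jamming strategies. It matches our scheme up to a constant factor in the exponent, for leakage between $e^{-\varepsilon\sqrt n}$ and $1/n$.
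\item For the linear pre-processors of~\cite{frey} and a jammer that is stronger at the receiver, we obtain semantic security without changing the transmitters, and we find the exact asymptotic trade-off.
\end{enumerate}
Section~\ref{sec:model} contains the model and the results. Section~\ref{sec:coding} supplies two codes, from which Section~\ref{sec:jamming} builds the schemes. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} lists open questions.

Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\law(W)$ for the law of $W$, and $\|\cdot\|$ for the Euclidean norm. Moreover, $\tv{\mu-\nu}:=\sup_A|\mu(A)-\nu(A)|$ and $\hat\mu(z):=\int e^{\mathrm{i}zx}\mu(\mathrm{d}x)$.

\section{System Model and Main Result}
\label{sec:model}

\subsection{Distributed Function Approximation with Jamming (DFA-J)}
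Transmitters $\alice_1,\dots,\alice_K$ hold the entries of $s=(s_1,\dots,s_K)\in[-1,1]^K$. The receiver $\bob$ observes $Y^n$ and wants to estimate
\[
f(s):=\frac1K\sum_{k=1}^K s_k .
\]
A jammer $\jam$, which does not know $s$, assists them against an eavesdropper $\eve$ that observes $Z^n$. We take the following notions from~\cite[Section II-A]{frey}.

\begin{definition}
\label{def:scheme}
A \emph{DFA-J scheme} for $n$ channel uses has three parts:
\begin{itemize}
\item pre-processors $T_{k,i}=t_{k,i}(s_k,U_k(i))$, $i=1,\dots,n$, with measurable maps $t_{k,i}$ and i.i.d.\ random variables $U_k(1),\dots,U_k(n)$;
\item a jamming strategy, which is a distribution for the jammer's input $X^n$;
\item a measurable post-processor that maps $Y^n$ to an estimate $\tilde f$.
\end{itemize}
The randomness at different terminals is independent.
\end{definition}

The definition in~\cite{frey} lets $t_{k,i}$ depend on $i$, while the analysis there uses maps that do not. We call schemes of the latter kind \emph{stationary} and treat them in Section~\ref{sec:stationary}.

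Let $P^\bob_s$ and $P^\eve_s$ be the laws of $Y^n$ and $Z^n$ for the input $s$.

\begin{definition}
A scheme is \emph{$\delta$-semantically secure} if some probability measure $\nu$ satisfies $\tv{P^\eve_s-\nu}\le\delta$ for all $s$. Its \emph{worst-case MSE} is $V:=\sup_s\Ex_s(\tilde f-f(s))^2$.
\end{definition}

If $f(s)$ is uniform on $[-1,1]$, then $\delta$-semantic security forces an MSE of at least $1/3-4\delta$ on $\eve$~\cite[Lemma 1]{frey}. Blind guessing achieves $1/3$.

We will use the standard two-point bound. If $f(s)=\theta=-f(s')$, then integrating $(\tilde f-\theta)^2+(\tilde f+\theta)^2\ge2\theta^2$ against the minimum of $P^\bob_s$ and $P^\bob_{s'}$ gives
\begin{equation}
\label{eq:twopoint}
V\ge\theta^2\left(1-\tv{P^\bob_s-P^\bob_{s'}}\right).
\end{equation}

\subsection{AWGN Channel Model}
After normalization of the noise, the channel is
\begin{equation}
\label{eq:channel}
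Y_i=a\sum_{k=1}^K T_{k,i}+bX_i+N_i,\qquad
Z_i=c\sum_{k=1}^K T_{k,i}+dX_i+N_i' .
\end{equation}
The noise variables are standard normal, and independent of each other and of the inputs. In the notation of~\cite{frey}, $a=h_{\alice\bob}/\sigma_\bob$, $b=h_{\jam\bob}/\sigma_\bob$, $c=h_{\alice\eve}/\sigma_\eve$ and $d=h_{\jam\eve}/\sigma_\eve$. These real gains are known, and we assume throughout that they are nonzero. For given $\PA,\PJ>0$ and every $s$, we require
\begin{equation}
\label{eq:power}
\|T_k^n\|^2\le n\PA\quad(k=1,\dots,K),\qquad \|X^n\|^2\le n\PJ\qquad\text{almost surely.}
\end{equation}
We denote by $V^*(n,\delta)$ the infimum of $V$ over all $\delta$-semantically secure DFA-J schemes that satisfy \eqref{eq:power}. Remaining silent and estimating $0$ shows that $V^*(n,\delta)\le1$.

Put $\rho:=bc/(ad)$. We call the channel \emph{dominated} if $\rho=1$ and $|b|\le|d|$. Equivalently, $(a,b)=\lambda(c,d)$ with $|\lambda|\le1$, so that the channel to $\bob$ is a degraded version of the channel to $\eve$. The hypothesis of~\cite{frey} that the jammer is stronger at $\bob$ reads $|b|>|d|$, and it implies that the channel is not dominated.

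\subsection{Main Result}
For a security level $\delta=e^{-L}$, define
\begin{equation}
\label{eq:E}
\Lambda:=\min\left\{L,\frac{n}{L^2}\right\},\qquad E:=n\left(\frac{\log\Lambda}{L}\right)^2 .
\end{equation}

\begin{theorem}
\label{thm:main}
Consider the channel \eqref{eq:channel} with nonzero gains and the constraints \eqref{eq:power}.
\begin{enumerate}
\item Suppose that the channel is not dominated. There are $C_1,\Lambda_1>0$, depending only on the gains and the powers, such that
\[
V^*(n,e^{-L})\le K^2\exp(-C_1E)
\]
whenever $\Lambda\ge\Lambda_1$ and $L\ge\log\max\{n,K\}$. The bound is met by a scheme that runs in time polynomial in $n$, given precomputed tables of polynomial size.
\item There are $C_2,\Lambda_2>0$, depending only on the gains, the powers and $K$, such that
\[
V^*(n,e^{-L})\ge\exp(-C_2E)
\]
whenever $\Lambda\ge\Lambda_2$.
\item If the channel is dominated, then $V^*(n,\delta)\ge1-2\delta$ for all $n$ and $\delta$.
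\end{enumerate}
\end{theorem}

In running times, we count an operation on real numbers, or the drawing of a uniform or normal variable, as one step.

For fixed $K$ and a channel that is not dominated, the theorem gives $\log(1/V^*)=\Theta(E)$ uniformly in $\log n\le L\le\varepsilon\sqrt n$, for some $\varepsilon>0$ and all large $n$. For example,
\[
\log\frac1{V^*(n,1/n)}=\Theta\left(\frac{n(\log\log n)^2}{\log^2n}\right),\qquad
\log\frac1{V^*(n,e^{-n^u})}=\Theta\left(n^{1-2u}\log^2n\right)\quad\left(0<u<\tfrac12\right).
\]
The number of transmitters enters the bound in part~1) only through a prefactor, so it may far exceed the number of channel uses.

\begin{cor}
Let $K$ be fixed, let the channel be not dominated, and let $\delta_n\in[0,1]$. Then $V^*(n,\delta_n)\to0$ if and only if $\log(1/\delta_n)=o(\sqrt n)$.
\end{cor}
\begin{proof}
$V^*$ is nonincreasing in $\delta$. If $\log(1/\delta_n)=o(\sqrt n)$, apply part~1) with $L=\max\{\log(1/\delta_n),n^{1/3}\}$, for which $\Lambda\to\infty$ and $E=\Lambda\log^2\Lambda$. Otherwise there is $\varepsilon>0$ with $\varepsilon^{-2}\ge\Lambda_2$ such that $\log(1/\delta_n)\ge\varepsilon\sqrt n$ infinitely often. Apply part~2) with $L=\varepsilon\sqrt n$, for which $E$ is eventually constant.
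\end{proof}

Part~3) of Theorem~\ref{thm:main} is immediate. By scaling $Z^n$ with $b/d$ and adding independent noise of variance $1-b^2/d^2$, $\eve$ obtains a sample of $P^\bob_s$. Hence $\tv{P^\bob_s-P^\bob_{s'}}\le2\delta$ for all $s,s'$, and \eqref{eq:twopoint} applies with $\theta=1$. The other two parts are proved as follows.
\begin{itemize}
\item For part~1), in Section~\ref{sec:jamming}, we make about $r=L/\log\Lambda$ moments of every symbol independent of the data. This takes an amplitude of order $r$. The energy then suffices for about $n/r^2=E$ symbols, each of which delivers a constant amount of information on the sum.
\item For part~2), in Section~\ref{sec:converse}, we show that secrecy forces low-order moments to nearly agree in most channel uses. As a result, such a channel use with amplitude $A\ge1$ delivers only $O(A^2/r^2)$ nats.
\end{itemize}

\subsection{Special Case of Stationary Pre-Processing}
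\label{sec:stationary}
The transmitters in~\cite{frey} use the linear rule
\begin{equation}
\label{eq:linear}
T_{k,i}=\alpha s_k/\sqrt n
\end{equation}
with $\alpha=\sqrt{\PA}$. We allow any $0<\alpha\le\sqrt{n\PA}$. Put $\sigma_{\mathrm{eff}}:=1/(|a|K\alpha)$, and let $\hat\Psi(\sigma)$ be the minimum MSE for estimating a uniform variable on $[-1,1]$ in normal noise of variance $\sigma^2$.

\begin{theorem}
\label{thm:linear}
Consider the channel \eqref{eq:channel} with nonzero gains, the constraints \eqref{eq:power} and the pre-processors \eqref{eq:linear}.
\begin{enumerate}
\item Let $|b|>|d|$ and $\eta>0$. There is $\gamma>0$ such that for all large $n$, one jamming strategy gives, for all $K$ and $\alpha$, $\delta$-semantic security with
\[
\delta=(1+\eta)\frac{|c|K\alpha}{2|d|\sqrt{n\PJ}}+e^{-\gamma n}.
\]
The receiver can achieve $V\le\sigma_{\mathrm{eff}}^2+e^{-\gamma n}$. If $f(s)$ is uniform on $[-1,1]$, it can achieve an average MSE of at most $\hat\Psi(\sigma_{\mathrm{eff}})+e^{-\gamma n}$.
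\item For arbitrary $\alpha=\alpha_n$, jamming strategies and post-processors, if the security levels $\delta_n$ and the worst-case errors $V_n$ tend to $0$, then
\begin{equation}
\label{eq:constant}
\liminf_{n\to\infty}\,n\delta_n^2V_n\ge\frac{c^2}{4a^2d^2\PJ}.
\end{equation}
\item If $|b|\le|d|$, then $\delta$-semantic security implies $V\ge\min\{1,\rho^2\}(1-2\delta)$.
\end{enumerate}
\end{theorem}

Part~1) with $K\alpha=n^{1/4}$ and small $\eta$ shows that the constant in \eqref{eq:constant} is exact when $|b|>|d|$.

With $\alpha=\sqrt{\PA}$, part~1) keeps the transmitters and the receiver's MSE bound of~\cite[Theorem 1]{frey}. The eavesdropper's MSE bound there tends to $\hat\Psi(\sigma)<1/3$, where $\sigma^2=(1+d^2\PJ)/(c^2K^2\PA)$. Here it is $1/3-O(n^{-1/2})$ for fixed $K$, and the protection extends to every prior and every function of $s$.

The leakage in Theorem~\ref{thm:linear} decays only polynomially. No stationary scheme with vanishing error, linear or not, avoids this.

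\begin{prop}
\label{prop:stationary}
There is $C$, depending only on the gains, the powers and $K$, such that every stationary $\delta$-semantically secure scheme that satisfies \eqref{eq:power} has $V\ge1-Cn\delta^{1/12}$.
\end{prop}

\section{Coding for the Jammer and for the Sum}
\label{sec:coding}
This section provides a confidential link from $\jam$ to $\bob$ and a code that protects the sum against noise. Both are concatenated codes in the sense of Forney~\cite{forney}.

\subsection{A Confidential Link from the Jammer to the Receiver}
We start from the wiretap coding theorem in the following form.

\begin{theorem}[\cite{csiszar,hayashi}]
\label{thm:wiretap}
Let a memoryless channel have a binary input $\xi$ and outputs $Y',Z'$ in finite sets, with $H(\xi|Y')<H(\xi|Z')$ for some input distribution. Then there is $\beta>0$ such that for all large $\ell$, there is a code of length $\ell$ with at least $e^{\beta\ell}$ messages and the following properties. The encoder picks a word uniformly from a list of at most $2^\ell$ words attached to the message. For every message, decoding from $(Y')^\ell$ fails with probability at most $e^{-\beta\ell}$, and the law of $(Z')^\ell$ is within total variation distance $e^{-\beta\ell}$ of one fixed law.
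\end{theorem}

This form results from i.i.d.\ random lists with list rate above $I(\xi;Z')$ and total rate below $I(\xi;Y')$. The expected error probability and the expected distance from the i.i.d.\ output law are exponentially small, and one discards the worse half of the messages.

\begin{lemma}
\label{lem:link}
Let the channel be not dominated and let $\eta>0$. There is $\gamma>0$ such that for all large $n$, $\jam$ can send a string of $\lfloor\gamma n\rfloor$ bits to $\bob$ in the following way.
\begin{enumerate}
\item At most $\eta n$ channel uses are needed, and each terminal spends energy at most $\eta n$.
\item $\alice_1$ sends i.i.d.\ symbols that do not depend on $s$, and the other transmitters are silent. If $|b|>|d|$, then $\alice_1$ is silent too.
\item For every string, the error probability is at most $e^{-\gamma n}$, and the law of the observation of $\eve$ is within $e^{-\gamma n}$ of one fixed law $\nu_0$.
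\item Encoding and decoding take polynomial time, given tables of polynomial size.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Reduction to finite alphabets.} We construct a channel as in Theorem~\ref{thm:wiretap} such that $Y'$ is a function of $Y$, and $Z$ can be simulated from $Z'$. Since the channel is not dominated, we have $|b|>|d|$ or $\rho\ne1$.

If $|b|>|d|$, let the transmitters be silent, let $X=\pm\lambda$ according to a fair bit $\xi$, and let $Y'$ be the sign of $Y$. The two possible densities of $Z$ overlap in mass $2\Phi(-|d|\lambda)$. So $Z$ can be simulated from the output $Z'$ of an erasure channel with this erasure probability. As $\lambda\to\infty$,
\[
H(\xi|Y')=H_2\big(\Phi(-|b|\lambda)\big)=e^{-(b^2/2+o(1))\lambda^2},\qquad
H(\xi|Z')=2\Phi(-|d|\lambda)\log2=e^{-(d^2/2+o(1))\lambda^2},
\]
where $H_2$ is the binary entropy. A large fixed $\lambda$ therefore works.

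Otherwise $\rho\ne1$. Let $\xi$ and $\zeta$ be independent bits, each equal to $1$ with probability $p$, and put $X=\lambda\xi/d$ and $T_1=\lambda\zeta/c$. Then
\[
Y=(\lambda a/c)(\rho\xi+\zeta)+N,\qquad Z=\lambda(\xi+\zeta)+N'.
\]
With $Z':=\xi+\zeta$ we have $H(\xi|Z')=2p(1-p)\log2$. Let $Y'$ be the point of $\{0,1,\rho,1+\rho\}$ nearest to $cY/(\lambda a)$. As $\lambda\to\infty$, $H(\xi|Y')$ tends to $H(\xi|\rho\xi+\zeta)$. If $\rho\ne-1$, the four points are distinct and this limit is $0$. If $\rho=-1$, it is
\[
\big(p^2+(1-p)^2\big)H_2\left(\frac{p^2}{p^2+(1-p)^2}\right)=O\big(p^2\log(1/p)\big).
\]
In either case, it suffices to fix a small $p$ and then a large $\lambda$.

\emph{Inner code.} Choose a prime $q\in[n,2n]$. Apply Theorem~\ref{thm:wiretap} with $\ell=\lceil3\beta^{-1}\log n\rceil$ and keep $q$ messages, which we identify with $\mathbb F_q$. The encoder and the decoder are tables of size polynomial in $n$, and the error probability is at most $1/n$. The pointwise minimum of the $q$ laws of $(Z')^\ell$ has mass at least $1-qn^{-3}\ge1-1/n$. Hence the observation of $\eve$ can be simulated from an erasure channel that reveals the field element with probability $1/n$.

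\emph{Outer code.} We use Reed--Solomon secret sharing~\cite{mceliece}. Let $j=\lfloor\eta'n/\ell\rfloor$ for a small constant $\eta'>0$. The jammer forms a polynomial over $\mathbb F_q$ of degree less than $2j$. Its upper $j$ coefficients hold the string, and its lower $j$ coefficients are independent and uniform. Its values at $4j$ distinct points are sent with the inner code. All amplitudes are bounded by a constant, so 1) holds if $\eta'$ is small enough.

A Reed--Solomon decoder corrects $j$ wrong values in polynomial time. Any $j$ values are independent and uniform, whatever the string. The probability that more than $j$ values are decoded wrongly is at most $2^{4j}n^{-j}$, and so is the probability that more than $j$ are revealed. Since $j\log n=\Theta(n)$, this bound is $e^{-\Omega(n)}$ and the string may have $\Omega(n)$ bits.
\end{proof}

\subsection{A Linear Code Modulo One}
The next lemma combines random inner codes with the Chinese remainder code. Its proof is in the appendix.

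\begin{lemma}
\label{lem:torus}
For all large $m$, there is $\vartheta\in\mathbb Q^m$ such that every integer $0\le j\le e^{m/200}$ can be recovered from $(j\vartheta+x)\bmod\mathbb Z^m$ whenever $\|x\|\le\sqrt m/64$. Given $\vartheta$, encoding and decoding take time polynomial in $m$.
\end{lemma}

\section{Jamming Strategies Induced by Secret Masks}
\label{sec:jamming}
Both of our jamming strategies have the same form. The jammer draws a random mask and transmits it in the dimensions that carry data. In other dimensions, it sends a description of the mask over the link of Lemma~\ref{lem:link}. Let $Z_{\mathrm{data}}$ and $Z_{\mathrm{link}}$ be the corresponding observations of $\eve$. Given the mask, they are independent, and the law of $Z_{\mathrm{link}}$ is within $e^{-\gamma n}$ of $\nu_0$. Averaging over the mask gives, for every $s$,
\begin{equation}
\label{eq:compose}
\tv{\law(Z_{\mathrm{data}},Z_{\mathrm{link}})-\law(Z_{\mathrm{data}})\otimes\nu_0}\le e^{-\gamma n}.
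\end{equation}
We first apply this to linear pre-processing, where the data occupy one dimension.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $u:=(1,\dots,1)/\sqrt n$, so that $\sum_kT_k^n=K\alpha f(s)u$.

\emph{Part 1).} Put $R:=\sqrt{n\PJ}/(1+\eta)$. Take a link from Lemma~\ref{lem:link} with at most $n/2$ channel uses and energy at most $n\PJ-R^2$. Let $\ell=\lfloor\gamma n\rfloor$ be the number of bits it carries. Divide $[-R,R]$ into $2^\ell$ equal cells, and let $W$ be the midpoint of a uniformly chosen cell. The jammer transmits
\[
X^n=Wu+\sum_jX_j'\,\frac{\mathbf e_{2j-1}-\mathbf e_{2j}}{\sqrt2},
\]
where $(X_j')$ is the link's encoding of the cell and the $\mathbf e_i$ are the standard basis vectors. The directions in this formula are orthonormal. Hence \eqref{eq:power} holds, and the link sees silent transmitters and independent standard normal noise. All remaining directions contain only noise.

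Except with probability $e^{-\gamma n}$, $\bob$ learns $W$ and obtains
\[
\frac{\langle Y^n,u\rangle-bW}{aK\alpha}=f(s)+\frac{\langle N^n,u\rangle}{aK\alpha}.
\]
It clips this number to $[-1,1]$, or applies the conditional mean estimator for the uniform prior. A link error adds at most $4e^{-\gamma n}$ to the MSE.

For $\eve$, we have $Z_{\mathrm{data}}=cK\alpha f(s)+dW+\langle N'^n,u\rangle$. We can couple $W$ with a uniform variable $\tilde W$ on $[-R,R]$ so that $|W-\tilde W|\le R2^{-\ell}$. The distance between two normal laws of unit variance is at most the difference of their means. So replacing $W$ with $\tilde W$ changes $\law(Z_{\mathrm{data}})$ by at most $|d|R2^{-\ell}$. Removing the shift $cK\alpha f(s)$ from the uniform variable $d\tilde W$ then costs at most $|c|K\alpha/(2|d|R)$. The resulting law does not depend on $s$. Now \eqref{eq:compose} gives the claim, after we decrease $\gamma$.

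\emph{Part 2).} Even with knowledge of $X^n$, the receiver has to estimate a normal mean in $[-1,1]$ with Fisher information $(aK\alpha)^2$. The van Trees inequality~\cite{gill}, with the prior density $\cos^2(\pi x/2)$ whose Fisher information is $\pi^2$, gives $V_n\ge((aK\alpha)^2+\pi^2)^{-1}$. Since $V_n\to0$, it follows that $V_n\ge(1-o(1))(aK\alpha)^{-2}$.

Let $h:=|c|K\alpha$ and $W:=\langle dX^n+N'^n,u\rangle$. For $s=\pm(1,\dots,1)$, the statistic $\langle Z^n,u\rangle$ equals $W+h$ in one case and $W-h$ in the other. Comparing it with a threshold $x$ shows that
\[
\Prob(x-h<W\le x+h)\le2\delta_n\qquad\text{for all }x.
\]
With probability $1-o(1)$, we have $|W|<R':=|d|\sqrt{n\PJ}+n^{1/4}$. At most $R'/h+1$ intervals of length $2h$ cover this range, so $1-o(1)\le2\delta_n(R'/h+1)$. Since $\delta_n\to0$, we get $\delta_n\ge(1-o(1))h/(2|d|\sqrt{n\PJ})$. The two bounds together give \eqref{eq:constant}.

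\emph{Part 3).} Let $\theta:=\min\{1,|\rho|\}$ and $s=\pm(\theta/\rho)(1,\dots,1)$. Scaling $Z^n$ by $b/d$ and adding noise of variance $1-b^2/d^2$ turns $P^\eve_s$ into $P^\bob_{\rho s}$. The laws of $Y^n$ for the inputs $\pm\theta(1,\dots,1)$ are therefore within $2\delta$ of each other, and \eqref{eq:twopoint} applies.
\end{proof}

To go beyond polynomial decay, we let the transmitters randomize. For $v\in\mathbb R$ and an integer $r\ge2$, let $S_1,\dots,S_{r-1}$ be independent and uniform on $[-1/2,1/2)$. Choose $S_r$ in the same interval so that
\[
D_r(v):=S_1+\dots+S_r\in v+\mathbb Z .
\]
Thus $|D_r(v)|\le r/2$, and $D_r(v)$ determines $v$ modulo $1$. The following lemma, proved in the appendix, shows that a normal mask destroys this information.

\begin{lemma}
\label{lem:shares}
Let $G$ be standard normal and independent of $S_1,\dots,S_r$. For all $v\in\mathbb R$ and $\sigma>0$,
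\[
\tv{\law(D_r(v)+\sigma G)-\law(D_r(0)+\sigma G)}\le\left(\sqrt r/\sigma\right)^r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1)]
Set $h:=160$, $\kappa:=\min\{1/2,\,2a^2\PA/h^2\}$ and
\[
r:=\left\lceil\frac{16L}{\log\Lambda}\right\rceil,\qquad
m:=\left\lfloor\frac{\kappa n}{r^2}\right\rfloor,\qquad
\sigma:=\frac{h|c|}{|ad|}\sqrt r\,\Lambda^{1/4}.
\]
Asymptotic statements in this proof refer to $\Lambda\to\infty$ and are uniform in $n$, $L$ and $K$. From $L\ge\Lambda$ and $n\ge\Lambda L^2$, we get $r\ge16\Lambda/\log\Lambda$ and $E\ge\Lambda\log^2\Lambda$, and also
\begin{equation}
\label{eq:orders}
m=\Theta(E)\to\infty,\qquad m=o(n),\qquad
\frac{\sigma^2m}{n}=O\left(\frac{\sqrt\Lambda}{r}\right)=o(1),\qquad
\frac{n}{\sigma^2}=\Omega\big(L\sqrt\Lambda\big).
\end{equation}
It suffices to achieve $V\le K^2e^{-m/200}$. Put $M:=e^{m/200}$. We may assume $K\le M$, since otherwise silence achieves this bound.

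The first $m$ channel uses carry data. The others are available for the link of Lemma~\ref{lem:link}, which we take with $\eta=\min\{1,\PA,\PJ\}/2$. All terminals are silent in unused channel uses.

\emph{Pre-processing.} Let $Q:=\lfloor M/K\rfloor\ge M/(2K)$, and take $\vartheta$ from Lemma~\ref{lem:torus}. Transmitter $\alice_k$ computes $j_k:=\lfloor Q(s_k+1)/2\rfloor$ and sends
\[
T_{k,i}=\frac ha\,D_r(j_k\vartheta_i),\qquad i=1,\dots,m,
\]
with fresh randomness in each channel use. This takes energy at most $mh^2r^2/(4a^2)\le n\PA/2$. Together with the symbols of $\alice_1$ during the link, these pre-processors have the form in Definition~\ref{def:scheme}, with $U_k(i)$ uniform on a cube.

\emph{Jamming.} The jammer draws a standard normal vector $G^m$. It sends the mask $X^m=\sigma G^m$ if $\|\sigma G^m\|^2\le n\PJ/2$, and $X^m=0$ otherwise. Thus \eqref{eq:power} holds. Recall the Gaussian concentration bound
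\begin{equation}
\label{eq:conc}
\Prob\big(\|G^m\|>\sqrt m+x\big)\le e^{-x^2/2},\qquad x\ge0 .
\end{equation}
By \eqref{eq:orders}, we have $\sigma\sqrt m\le\frac12\sqrt{n\PJ/2}$ for large $\Lambda$, and hence
\begin{equation}
\label{eq:trunc}
\Prob(X^m\ne\sigma G^m)\le\exp\left(-\frac{n\PJ}{16\sigma^2}\right)\le e^{-2L}.
\end{equation}
Let $\hat x_i$ be the integer nearest to $bX_i$. Written in unary with a sign bit and a separator each, these integers take at most
\[
\sum_{i=1}^m(|\hat x_i|+2)\le|b|\sqrt{mn\PJ}+3m=o(n)
\]
bits. The jammer pads this description and sends it over the link.

\emph{Accuracy.} If the link is decoded correctly, $\bob$ computes
\[
\frac{Y_i-\hat x_i}{h}\equiv j\vartheta_i+\frac{bX_i-\hat x_i+N_i}{h}\pmod 1,\qquad j:=\sum_{k=1}^Kj_k\le M .
\]
By \eqref{eq:conc}, $\|N^m\|\le2\sqrt m$ except with probability $e^{-m/2}$. In that case the perturbation has norm at most $2.5\sqrt m/h=\sqrt m/64$, and Lemma~\ref{lem:torus} recovers $j$. The estimate $2j/(KQ)-1$ is then within $2/Q\le4K/M$ of $f(s)$. The receiver always outputs a value in $[-1,1]$, so for large $\Lambda$,
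\[
V\le16K^2e^{-m/100}+4e^{-m/2}+4e^{-\gamma n}\le K^2e^{-m/200}.
\]
Every step takes polynomial time.

\emph{Security.} By \eqref{eq:trunc}, replacing $X^m$ with $\sigma G^m$ changes $\law(Z_{\mathrm{data}})$ by at most $e^{-2L}$. After this replacement, the coordinates of $Z_{\mathrm{data}}$ are independent, and $aZ_i/(ch)$ has the law of
\[
\sum_{k=1}^KD_r(j_k\vartheta_i)+\sqrt r\,\Lambda^{1/4}G_i+\frac{a}{ch}N_i'
\]
with independent summands. We replace the $Km$ arguments $j_k\vartheta_i$ with $0$, one at a time. By Lemma~\ref{lem:shares}, each step costs at most $\Lambda^{-r/4}\le e^{-4L}$. The final law does not depend on $s$. Since $Km\le e^{2L}$ and $L\le\sqrt n$, \eqref{eq:compose} gives semantic security at level
\[
e^{-\gamma n}+e^{-2L}+Kme^{-4L}\le3e^{-2L}\le e^{-L}. \qedhere
\]
\end{proof}

\section{Converse for Memoryless Pre-Processing}
\label{sec:converse}
We now prove part~2) of Theorem~\ref{thm:main}. We only use what $\eve$ sees in single channel uses, so correlations in the jamming signal play no role.

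\subsection{From Secrecy to Characteristic Functions}
We need a case of the two-constants theorem~\cite{ransford}. Let $F$ be entire and $0<\delta\le1$. If $|F|\le M$ on the disk $|z|\le R$ and $|F|\le\delta M$ on $[-R,R]$, then
\begin{equation}
\label{eq:twoconst}
|F(z)|\le\delta^{1/3}M\qquad\text{for }|z|\le R/2 .
\end{equation}
Indeed, take $R=1$ and consider either half of the disk. The harmonic measure of the diameter at a point $z$ with $|z|\le1/2$ is
\[
1-\frac2\pi\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2}\ge1-\frac2\pi\arctan\frac43>\frac13 .
\]

\begin{lemma}
\label{lem:fourier}
Let $B,\tau,L>0$ and $\delta=e^{-L}$. Let $\mu,\mu'$ be probability measures on $[-B,B]$, and let $\nu$ be a probability measure on $\mathbb R$ with
\[
\tv{(\mu-\mu')*\nu*\mathcal N(0,\tau^2)}\le2\delta .
\]
Put $g:=\hat\mu-\hat\mu'$.
\begin{enumerate}
\item If $\int x^2\nu(\mathrm dx)+\tau^2\le B^2$, then $|g(z)|\le8\delta^{1/3}$ for all complex $z$ with $|z|\le1/(2B)$.
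\item If $\nu$ is supported on $[-B,B]$ and $\tau L\le100B$, then $|g(z)|\le8\delta^{1/4}$ for all complex $z$ with $|z|\le L/(400B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $\omega$, the hypothesis gives
\begin{equation}
\label{eq:real}
|g(\omega)\hat\nu(\omega)|\,e^{-\tau^2\omega^2/2}\le4\delta .
\end{equation}

In case 1), the inequality $\cos x\ge1-x^2/2$ shows that $|\hat\nu(\omega)|e^{-\tau^2\omega^2/2}\ge1/2$ for $|\omega|\le1/B$. So $|g|\le8\delta$ on this interval. On the disk $|z|\le1/B$ we have $|g|\le2e\le8$, and \eqref{eq:twoconst} applies.

In case 2), put $R:=L/(100B)$ and $F:=g\hat\nu$. We have $|F|\le2e^{2BR}=2e^{L/50}$ on $|z|\le R$. By \eqref{eq:real} and $\tau R\le1$, we have $|F|\le8\delta$ on $[-R,R]$. Hence \eqref{eq:twoconst} gives $|F|\le8e^{-L/3+L/50}$ on $|z|\le R/2$.

It remains to divide by $\hat\nu$, which may have zeros. We use a classical argument. On the circle $|z|=R/2$, the function $\chi:=L/200-\log|\hat\nu|$ is nonnegative. Its mean over the circle is at most $L/200$, because $\log|\hat\nu|$ is subharmonic and $\hat\nu(0)=1$. Moreover, $\log|g|\le\log|F|+\chi$ almost everywhere on the circle. At points with $|z|\le R/4$, the Poisson kernel of this circle, normalized to mean $1$, is at most $3$. Since $\log|g|$ is subharmonic, at these points
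\[
\log|g(z)|\le\log8-\frac L3+\frac L{50}+\frac{3L}{200}\le\log8-\frac L4 . \qedhere
\]
\end{proof}

\subsection{A Common Envelope for the Receiver's Densities}
The following is a rescaling of~\cite[Theorem 3]{clv}.

\begin{theorem}[\cite{clv}]
\label{thm:clv}
For every $w>0$, there is a continuous integrable function $\psi\ge\varphi$ whose Fourier transform vanishes outside $[-w,w]$ and whose integral is $I(w):=\sum_{j\in\mathbb Z}e^{-j^2w^2/2}$.
\end{theorem}

Comparison with an integral, and the inequality $e^{-x}\le2/x^2$ for $x>0$, give
\begin{equation}
\label{eq:theta}
I(w)-1\le\min\{3/w,\,18/w^4\}.
\end{equation}

\begin{lemma}
\label{lem:envelope}
There are absolute constants $C$ and $L_0$ with the following property. Let $L\ge L_0$, $2\le\Lambda\le L$ and $A\ge1$. Let $\mathcal M$ be a finite set of probability measures on $[-L^3,L^3]$, and let $\mu_0\in\mathcal M$ be supported on $[-A,A]$. Suppose that $|\hat\mu(z)-\hat\mu_0(z)|\le e^{-L/5}$ for all $\mu\in\mathcal M$ and all complex $z$ with $|z|\le\Lambda^{-4}$. Then
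\[
\int\max_{\mu\in\mathcal M}(\mu*\varphi)(y)\dd y\le1+C\left(\frac{A\log\Lambda}{L}\right)^2 .
\]
\end{lemma}
\begin{proof}
Define
\[
x:=\frac{A\log\Lambda}{L},\qquad w:=10^{-4}\min\{x^{-1},x^{-1/2}\},\qquad\Gamma:=2(1+w)\Lambda^4,
\]
and let $r$ be the largest even integer not exceeding $L/(10\log\Gamma)$. For large $L$, we have $w\le L$ and $\Gamma\le L^6$, so
\begin{equation}
\label{eq:r}
\frac L{10}\ge r\ge\frac{L}{20\log\Gamma}\ge\frac{L}{120\log L}.
\end{equation}
Since $\log\Gamma\le5(1+w)\log\Lambda$, we also get
\begin{equation}
\label{eq:wA}
\frac{wA}{r}\le100(wx+w^2x)\le100(10^{-4}+10^{-8})\le e^{-2}.
\end{equation}

Fix $\mu\in\mathcal M$, and let $\Delta_j$ be the $j$-th moment of $\mu-\mu_0$. Cauchy's estimate gives $|\Delta_j|/j!\le e^{-L/5}\Lambda^{4j}$. As $r$ is even, the $r$-th absolute moments of $\mu$ and $\mu_0$ sum to at most $2A^r+|\Delta_r|$. For real $\omega$ with $|\omega|\le w$, Taylor's formula therefore yields
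\begin{align*}
|\hat\mu(\omega)-\hat\mu_0(\omega)|
&\le\sum_{j=0}^r\frac{|\Delta_j|w^j}{j!}+\frac{2(wA)^r}{r!}\\
&\le e^{-L/5}\Gamma^r+2\left(\frac{ewA}{r}\right)^r
\le e^{-L/10}+2e^{-r}\le3e^{-r},
\end{align*}
where we used \eqref{eq:r} and \eqref{eq:wA}.

Take $\psi$ from Theorem~\ref{thm:clv}. Its Fourier transform is bounded by $I(w)$, so Fourier inversion and \eqref{eq:theta} give the pointwise bound
\[
\mu*\varphi\le\mu*\psi\le\mu_0*\psi+\frac w\pi I(w)\cdot3e^{-r}\le\mu_0*\psi+(L+3)e^{-r}.
\]
The right side does not depend on $\mu$. We use it for $|y|\le2L^3$, and we use $(\mu*\varphi)(y)\le\varphi(|y|-L^3)$ elsewhere. Thus
\[
\int\max_{\mu\in\mathcal M}(\mu*\varphi)(y)\dd y\le I(w)+4L^3(L+3)e^{-r}+2\Phi(-L^3).
\]
By \eqref{eq:r}, the last two terms sum to at most $L^{-2}\le3x^2$ for large $L$. Finally, \eqref{eq:theta} gives $I(w)-1=O(x^2)$, by its first bound if $x\ge1$ and by its second if $x<1$.
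\end{proof}

\subsection{Counting Distinguishable Inputs}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Consider any $e^{-L}$-semantically secure scheme, and let $\Lambda$, and hence $L$, be large. Fix $s_2=\dots=s_K=0$, and let $s_1=v$ range over a finite set $\mathcal G\subset[-1,1]$.

Let $\mu_{v,i}$ be the law of $aT_{1,i}$, and let $A_{v,i}$ be the essential supremum of $|aT_{1,i}|$. The symbols $T_{1,i}$ are independent, so with positive probability they all come close to these suprema at once. Hence \eqref{eq:power} implies
\begin{equation}
\label{eq:amplitudes}
\sum_{i=1}^nA_{v,i}^2\le a^2\PA n\qquad\text{for every }v .
\end{equation}
The vector $aT_1^n+N^n$ has the density $p_v(y^n)=\prod_i(\mu_{v,i}*\varphi)(y_i)$. By \eqref{eq:amplitudes},
\begin{equation}
\label{eq:product}
\int\max_{v\in\mathcal G}p_v(y^n)\dd y^n\le e^{a^2\PA n/L^2}\prod_{i=1}^nJ_i,\qquad
J_i:=\int\max_{v\in\mathcal G}e^{-A_{v,i}^2/L^2}(\mu_{v,i}*\varphi)(y)\dd y .
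\end{equation}

\emph{Large amplitudes.} The inequality $x^2/L^2+(y-x)^2\ge y^2/(1+L^2)$ gives
\[
e^{-A_{v,i}^2/L^2}(\mu_{v,i}*\varphi)(y)\le e^{-A_{v,i}^2/(2L^2)}\,\varphi\left(\frac{y}{\sqrt{1+L^2}}\right).
\]
So $J_i\le2L$ for all $i$. Moreover, the values $v$ with $A_{v,i}>L^3$ together contribute at most $2Le^{-L^4/2}\le L^{-2}$ to $J_i$.

\emph{Small amplitudes.} Write
\begin{equation}
\label{eq:evecoord}
\frac acZ_i=aT_{1,i}+W_i+\frac acN_i',\qquad W_i:=a\sum_{k\ge2}T_{k,i}+\frac{ad}{c}X_i .
\end{equation}
The three summands are independent, and the law $\nu_i$ of $W_i$ does not depend on $v$. With $\tau:=|a/c|$, semantic security gives
\[
\tv{(\mu_{v,i}-\mu_{v',i})*\nu_i*\mathcal N(0,\tau^2)}\le2e^{-L}\qquad\text{for all }v,v',i.
\]
Put $C_0:=|a|K\sqrt{\PA}+|ad/c|\sqrt{\PJ}+\tau$. By \eqref{eq:power}, $|aT_{1,i}|$ and $|W_i|$ are at most $C_0\sqrt n$, and $\sum_i(\Ex W_i^2+\tau^2)\le C_0^2n$. Call $i$ \emph{regular} if $\Ex W_i^2+\tau^2\le L^6$. At most $C_0^2n/L^6$ indices are not regular.

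Let $i$ be regular and $\mathcal M_i:=\{\mu_{v,i}:v\in\mathcal G,\ A_{v,i}\le L^3\}$. We claim that all $\mu,\mu'\in\mathcal M_i$ satisfy
\[
|\hat\mu(z)-\hat\mu'(z)|\le8e^{-L/4}\le e^{-L/5}\qquad\text{for }|z|\le\Lambda^{-4}.
\]
If $\Lambda=L$, this follows from part~1) of Lemma~\ref{lem:fourier} with $B=L^3$. If $\Lambda=n/L^2$, we use part~2) with $B=C_0\sqrt n$. Then $L/B=1/(C_0\sqrt\Lambda)$, so both $\tau L\le100B$ and $L/(400B)\ge\Lambda^{-4}$ hold for large $\Lambda$. This proves the claim.

Put $A_i:=\max\{1,\min_vA_{v,i}\}$. If $\mathcal M_i$ is not empty, it contains a measure supported on $[-A_i,A_i]$, and Lemma~\ref{lem:envelope} applies. Therefore every regular $i$ satisfies
\[
\log J_i\le L^{-2}+C\left(\frac{A_i\log\Lambda}{L}\right)^2 .
\]
By \eqref{eq:amplitudes}, $\sum_iA_i^2\le(1+a^2\PA)n$. Inserting these bounds into \eqref{eq:product}, we find
\begin{equation}
\label{eq:total}
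\log\int\max_{v\in\mathcal G}p_v(y^n)\dd y^n
\le(1+a^2\PA)\left(\frac n{L^2}+CE\right)+\frac{C_0^2n\log(2L)}{L^6}\le C_3E,
\end{equation}
where $C_3$ depends neither on $\mathcal G$ nor on the scheme.

\emph{Counting.} Let $\mathcal G$ consist of $M:=\lceil2e^{C_3E}\rceil$ points with spacing $2/M$. The corresponding values of $f$ have spacing $2/(KM)$. By Markov's inequality, rounding $\tilde f$ identifies $v$ with probability at least $1-K^2M^2V$.

On the other hand, $Y^n$ is the sum of $aT_1^n+N^n$ and an independent vector whose law does not depend on $v$. For uniform $v\in\mathcal G$, any decision rule therefore succeeds with probability at most $M^{-1}\int\max_vp_v$. By \eqref{eq:total}, this is at most $1/2$. Hence $V\ge1/(2K^2M^2)$. Since $E\ge\Lambda\log^2\Lambda\ge1$, this is at least $e^{-C_2E}$ for a suitable $C_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
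It suffices to treat $0<\delta<1$. In a stationary scheme, the argument for \eqref{eq:amplitudes} gives $|T_{k,i}|\le\sqrt{\PA}$. Choose $i$ with $\Ex X_i^2\le\PJ$. Fix $k$, and let $\mu$ and $\mu'$ be the laws of $aT_{k,i}$ for $s_k=1$ and $s_k=-1$. We decompose $Z_i$ as in \eqref{eq:evecoord}, with $\alice_k$ in place of $\alice_1$. Then part~1) of Lemma~\ref{lem:fourier} applies with a constant $B$. By Cauchy's estimate, the moments $\Delta_j$ of $\mu-\mu'$ satisfy
\[
|\Delta_j|\le\min\{8\delta^{1/3}j!\,(2B)^j,\ 2B^j\}\le8\delta^{1/12}(j!)^{1/4}(2B)^j .
\]
The estimates \eqref{eq:hermite} and \eqref{eq:taylor} in the appendix, with $\sigma=1$ and $r\to\infty$, give
\[
\|(\mu-\mu')*\varphi\|_{L^1}\le\sum_{j\ge0}\frac{|\Delta_j|}{\sqrt{j!}}=O(\delta^{1/12}).
\]
By stationarity, this holds in every channel use. We sum over the $K$ transmitters and the $n$ channel uses, and note that adding the independent vector $bX^n$ cannot increase the distance. So the laws of $Y^n$ for $s=\pm(1,\dots,1)$ are within $O(n\delta^{1/12})$ of each other, and \eqref{eq:twopoint} completes the proof.
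\end{proof}

\section{Conclusion}
\label{sec:conclusion}
On every AWGN channel with nonzero gains that is not dominated, a friendly jammer can make OTA averaging semantically secure while the error vanishes. For a fixed number of transmitters, memoryless pre-processing and almost sure power constraints, we have found the order of the best worst-case error exponent for leakage between $e^{-\varepsilon\sqrt n}$ and $1/n$. For linear pre-processing, we have found the exact asymptotic trade-off.

This settles the question of semantic security raised in~\cite{frey}. It answers the question of feasible coding raised there only in the sense of polynomial running time: our constants are large, and the tables are obtained by random selection. The following questions remain open.
\begin{itemize}
\item For $L=n^u$ with $0<u<1/2$, does $E^{-1}\log(1/V^*(n,e^{-L}))$ converge, and to what?
\item What is the best polynomial decay of the leakage for stationary nonlinear schemes with vanishing error? Theorem~\ref{thm:linear} and Proposition~\ref{prop:stationary} place the exponent between $1/2$ and $12$.
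\item What is the trade-off for fading channels, or for an eavesdropper with several antennas?
\end{itemize}

\appendix
Here we prove the two lemmas that were deferred from Sections~\ref{sec:coding} and~\ref{sec:jamming}.

\begin{proof}[Proof of Lemma~\ref{lem:torus}]
Let $\ell:=\lceil72\log(2m)\rceil$ and $N:=\lfloor m/\ell\rfloor$. By the prime number theorem, for large $m$ there are primes $p_1<\dots<p_N$ in $[m,2m]$.

For each such prime $p$, draw $g_p$ uniformly from $\{0,\dots,p-1\}^\ell$. If $j\not\equiv0\pmod p$, the coordinates of $jg_p/p$ are independent, and each has distance at least $1/4$ from $\mathbb Z$ with probability at least $1/3$. By Hoeffding's inequality, the probability that fewer than $\ell/4$ of them do so is at most $e^{-\ell/72}\le1/(2m)$. There are fewer than $2m$ nonzero residues $j$. We can therefore fix $g_p$ so that the $p$ points $jg_p/p$ have mutual distances at least $\sqrt\ell/8$ in $\mathbb R^\ell/\mathbb Z^\ell$. Let $\vartheta$ be the concatenation of the $N$ vectors $g_p/p$, padded with zeros.

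In the block belonging to $p$, the decoder finds the nearest of the $p$ points by exhaustive search. This yields $j\bmod p$ unless the part of $x$ in this block has squared norm at least $\ell/256$. Since $\|x\|^2\le m/4096$, at most $m/(16\ell)\le N/8$ residues are wrong.

Goldreich, Ron and Sudan~\cite{grs} give a polynomial-time algorithm that recovers an integer $0\le j<p_1\cdots p_k$ from its $N$ residues if fewer than
\[
(N-k)\frac{\log p_1}{\log p_1+\log p_N}
\]
of them are wrong. For $k=\lfloor N/2\rfloor$ and large $m$, this threshold is at least $N/6$, and $p_1\cdots p_k\ge m^k=e^{(1+o(1))m/144}>e^{m/200}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
Any $r-1$ of the variables $S_1,\dots,S_r$ are independent and uniform, whatever the value of $v$. Every monomial of degree less than $r$ omits one of them. So the moments of $D_r(v)$ of order less than $r$ do not depend on $v$.

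Let $\varphi_\sigma$ be the density of $\sigma G$, and let $\mathrm{He}_j$ be the $j$-th Hermite polynomial, for which $\Ex\,\mathrm{He}_j(G)^2=j!$. Then
\begin{equation}
\label{eq:hermite}
\|\varphi_\sigma^{(j)}\|_{L^1}=\sigma^{-j}\,\Ex|\mathrm{He}_j(G)|\le\sigma^{-j}\sqrt{j!}\,.
\end{equation}
Taylor's formula with integral remainder gives, for every real $x$,
\begin{equation}
\label{eq:taylor}
\Bigg\|\varphi_\sigma(\cdot-x)-\sum_{j=0}^{r-1}\frac{(-x)^j}{j!}\varphi_\sigma^{(j)}\Bigg\|_{L^1}\le\frac{|x|^r}{\sigma^r\sqrt{r!}} .
\end{equation}
We substitute $x=D_r(v)$ and $x=D_r(0)$ and take expectations. The two Taylor sums have the same expectation, and the total variation distance is half the $L^1$ distance of the densities. Using $|x|\le r/2$ and $r!\ge(r/e)^r$, we conclude that this distance is at most
\[
\frac{(r/2)^r}{\sigma^r\sqrt{r!}}\le\left(\frac{\sqrt{er}}{2\sigma}\right)^r\le\left(\frac{\sqrt r}{\sigma}\right)^r. \qedhere
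\]
\end{proof}

\end{document}
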